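# OPTIMAL CONTROL BETWEEN $H^2$ AND $H^\infty$: THE EXCEPTIONAL NORM $H^4$

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The $H^\infty$ cost can be smoothed by summing the $2p$th powers of the closed-loop singular values and integrating over frequency. The case $p=1$ is LQG design, and $H^\infty$ design is recovered as $p\to\infty$. Both ends of this scale are solved by Riccati equations.

In this paper we determine which intermediate problems can be solved efficiently to high accuracy. We consider discrete-time output feedback with unstructured linear time-invariant controllers of free order. For $p=2$, under the standard rank assumptions, a plant of order $n$ and condition number $\kappa$ has an $\varepsilon$-optimal controller of order $O(n\log^2(\kappa/\varepsilon))$. An $\varepsilon$-optimal controller can also be computed in time polynomial in the size of the data and $\log(\kappa/\varepsilon)$. For every other fixed rational $p>1$, with $\varepsilon$ given in binary, the problem is PSPACE-hard and no polynomial bound on the order exists. This holds even for plants with one state, when the numbers of inputs and outputs may grow.

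KEY WORDS  $H^p$ optimization · Smoothing · Output feedback · Controller order · Mean–variance LQG design · Computational complexity

## 1. INTRODUCTION AND BACKGROUND

The closed-loop transfer functions achievable by stabilizing a linear plant have the form

$$W(Q)=T_{11}+T_{12}QT_{21},\qquad Q\in RH^\infty \tag{1}$$

Minimization of the $H^2$ or $H^\infty$ norm of (1) reduces to Riccati equations and leads to controllers of the order of the plant.$^{1,2}$ To handle further constraints with smooth optimization software, Fisher, Moore and Teo$^3$ replaced the $H^\infty$ norm by an integral of the $p$th power of the largest eigenvalue of $W^*W$. They obtained differentiability by assuming distinct singular values. We study the version of their cost in which all eigenvalues are counted,

$$f_p(Q)=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}\,[W^*W(e^{j\omega})]^p\,d\omega \tag{2}$$

This is differentiable without such an assumption. The two integrands coincide when $W$ has one row or one column, and the associated norms have the same limit as $p\to\infty$.

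The costs (2) also have a stochastic meaning. With Gaussian white disturbances and integer $p$, the $p$th cumulant of the accumulated squared error grows at the rate $2^{p-1}(p-1)!\,f_p$. A combination of $f_1$ and $f_2$ is thus a steady-state mean–variance criterion, of the kind introduced by Sain.$^4$

The approach of Reference 3 raises a basic question: is the smoothed problem itself tractable? The scalar one-block case is a classical extremal problem.$^5$ For the matrix one-block case with the largest singular value, Reference 6 gives distance formulae and describes the optimal solutions. For the related mixed $H^2/H^\infty$ problem with full information and scalar disturbance, Reference 7 gives a finite-dimensional parametrization of the irrational optimum. Convex $Q$-design$^8$ converges for all these problems but does not say how many parameters are needed. We know of no polynomial upper bound and no hardness result for (2) under general output feedback when $1<p<\infty$. The known negative results closest to ours concern structured $Q$,$^9$ non-convex fixed-order synthesis$^{10,11}$ or induced matrix $p$-norms.$^{12}$

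Our purpose is to answer the question for every rational $p>1$. For $p=2$ the optimality condition is a non-symmetric algebraic Riccati equation at each frequency, and the coefficients of this equation have Hankel rank $O(n)$. This yields low-order controllers and a polynomial-time algorithm. For $p\ne2$ the optimality conditions can simulate any polynomial-space computation. At high accuracy, therefore, smoothing turns the tractable $H^\infty$ problem into a PSPACE-hard one, even before any constraint is imposed.

Several tools are borrowed. The solution of Riccati equations by the sign function is due to Roberts.$^{13}$ Our rational approximation of that function is of Newman's type,$^{14}$ and its use to bound ranks is in the spirit of Reference 15. The hardness proof uses a hierarchy of singular values, as in superoptimal approximation,$^{16}$ and encodes Boolean functions by polynomials of high degree, as did Plaisted.$^{17}$ The algorithm alternates refinement and coarsening, as in adaptive wavelet methods,$^{18}$ and uses an estimate of the kind employed in $\ell_p$ regression.$^{19}$

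Section 2 defines the problem. The order bound for $p=2$ is proved in Section 3, and the other exponents are treated in Section 4. Section 5 gives the algorithm and an example.

## 2. PROBLEM FORMULATION

The variable $z$ is the unit delay, so $RH^\infty$ consists of the real rational matrices with no poles in $|z|\le1$. The symbol $\int$ denotes the mean over the unit circle, and $P_+$ retains the non-negative powers in a Fourier series. We write $\|F\|_q^q=\int\operatorname{tr}(F^*F)^{q/2}$ and $\|F\|_\infty=\operatorname{ess\,sup}\bar\sigma(F)$. We assume the following.

(A1) $T_{11},T_{12},T_{21}\in RH^\infty$ have McMillan degree at most $n$, where $n\ge1$.

(A2) On the unit circle $T_{12}$ has full column rank and $T_{21}$ has full row rank.

Put $T_{12}^\dagger=(T_{12}^*T_{12})^{-1}T_{12}^*$ and $T_{21}^\dagger=T_{21}^*(T_{21}T_{21}^*)^{-1}$. A *condition number* is any $\kappa\ge2$ which bounds $n$, the matrix dimensions, the $\infty$-norms of these five rational matrices and the reciprocal distances of their poles from the circle.

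*Problem $P_p$.* Given $0<\varepsilon<1$, find $Q\in RH^\infty$ with $f_p(Q)\le m_p+\varepsilon$, where $m_p=\inf f_p$.

Such a $Q$ is called $\varepsilon$-optimal. In the observer-based parametrization, the order of the controller exceeds the degree of $Q$ by at most the order of the plant. In complexity statements the coefficients of the $T_{ij}$ and all other input numbers, including $\kappa$ and $\varepsilon$, are rationals written in binary. The symbol 'poly' denotes a quantity bounded by a fixed polynomial in the input length.

By coercivity and strict convexity, $f_p$ has a unique minimizer $Q^\circ$ in the Hardy space $H^{2p}$. It has real coefficients, and its cost is $m_p$ because polynomials are dense. It is characterized by

$$P_+[T_{12}^*\,W(W^*W)^{p-1}\,T_{21}^*]=0 \tag{3}$$

For $F=\sum F_kz^k\in L^\infty$, let $d(F)$ be the rank of the Hankel matrix $(F_{i+j+1})_{i,j\ge0}$. By Kronecker's theorem,$^{20}$ $d(F)$ is finite exactly when $P_+F$ is rational, and it is then the McMillan degree of $P_+F$.

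**Lemma 1**

(i) Both $d(F+G)$ and $d(FG)$ are at most $d(F)+d(G)$.

(ii) If $\lambda$ is in the unbounded component of the resolvent set of $F$ in $L^\infty$, then $d((\lambda I-F)^{-1})\le d(F)$.

(iii) $\|P_+F\|_\infty\le(1+2d(F))\|F\|_\infty$.

*Proof.* The Hankel matrix represents the operator $H_F=P_+F$ on the range of $P_-=I-P_+$. We have
$$H_{FG}=P_+F\,H_G+H_F\,P_-G$$
which gives (i). Apply this identity to $(\lambda I-F)^{-1}(\lambda I-F)=I$. For $|\lambda|>\|F\|_\infty$ the operator $P_-(\lambda I-F)$ is invertible on the range of $P_-$, so (ii) holds. The minors of the Hankel matrix are analytic in $\lambda$, so (ii) extends to the whole component.

Each $F_k$ with $k\ge1$ occurs on the main block diagonal of the Hankel matrix or on the next one. Hence $\sum_{k\ge1}\bar\sigma(F_k)$ is at most twice the trace norm of $H_F$. This gives (iii). ∎

**Lemma 2**

Let $0<a<b$ and $0<\delta<1$. There is a real rational function $\rho$ of degree $O(\log(2b/a)\log(2/\delta))$ such that $0\le\rho\le1$ on the extended real line, $\rho\ge1-\delta$ on $[a,b]$ and $\rho\le\delta$ on $[-b,-a]$.

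*Proof.* Take $\rho=1/(1+g)$, where
$$g(\lambda)=\prod_{0\le j\le\log_2(b/a)}\left(\frac{2^ja-\lambda}{2^ja+\lambda}\right)^{2k}$$
On $[a,b]$ every fraction has modulus at most $1$, and one of them has modulus at most $1/3$. Thus $g\le9^{-k}$ there. Also $g\ge0$ on the real line and $g(-\lambda)=1/g(\lambda)$. Choose the least $k$ with $9^{-k}\le\delta$. ∎

## 3. THE QUARTIC COST

We treat the mean–variance cost

$$J(Q)=f_2(Q)+4\alpha f_1(Q),\qquad 0\le\alpha\le\kappa \tag{4}$$

which includes Problem $P_2$. In this section and in Section 5, $Q^\circ$ is the minimizer of $J$ in $H^4$, and implied constants are absolute.

### *A Riccati equation at each frequency*

Let $W=W(Q^\circ)$. The matrices $P=T_{12}T_{12}^\dagger$ and $R=T_{21}^\dagger T_{21}$ are orthogonal projections at each point of the circle. They split $W$ as $A+B+C+X$, where

$$A=(I-P)T_{11}(I-R),\qquad B=(I-P)T_{11}R,\qquad C=PT_{11}(I-R)$$

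are rational of degree $O(n)$, and

$$X=PWR=PT_{11}R+T_{12}Q^\circ T_{21} \tag{5}$$

Put $\Gamma=CC^*+\alpha I$ and $\Delta=B^*B+\alpha I$. Multiplying out gives
$$P(WW^*W+2\alpha W)R=CA^*B+\Gamma X+X\Delta+XX^*X$$
Optimality means that $\Psi=T_{12}^*(WW^*W+2\alpha W)T_{21}^*\in L^{4/3}$ satisfies $P_+\Psi=0$. Therefore

$$\Gamma X+X\Delta+XX^*X=Z,\qquad Z=(T_{12}^\dagger)^*\Psi(T_{21}^\dagger)^*-CA^*B \tag{6}$$

The key step is to regard the middle factor $X^*$ as a coefficient. Then (6) is a Riccati equation for $X$, with associated matrix

$$M=\begin{bmatrix}\Delta&X^*\\ Z&-\Gamma\end{bmatrix} \tag{7}$$

The only unknown functions in $M$ are $(Q^\circ)^*$ and $\Psi$, and both are anticausal.

**Lemma 3**

We have $\|X\|_\infty\le\kappa^{O(1)}$ and $d(M)=O(n)$.

*Proof.* By (6), the function
$$u=\operatorname{tr}X^*Z=\operatorname{tr}[X^*\Gamma X+X\Delta X^*+(X^*X)^2]$$
is real, and $u\ge\bar\sigma(X)^4$. Since $J(Q^\circ)\le J(0)$, we have $\int u\le\kappa^{O(1)}$.

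By (5) and (6), there is a Blaschke product $b$ of degree $O(n)$ such that $\bar bu$ contains no positive powers of $z$. Its zeros are the reflections of the exterior poles of the rational factors, so they are at distance at least $1/(2\kappa)$ from the circle. Because $u$ is real, $v=bu$ belongs to $H^1$. With $\theta=zb^2$, the function $\bar\theta v$ contains only negative powers. Hence, for $|\zeta|<1$,
$$v(\zeta)=\int v(z)\,\frac{1-\theta(\zeta)\overline{\theta(z)}}{1-\zeta\bar z}$$
The modulus of the kernel is $|\theta(z)-\theta(\zeta)|/|z-\zeta|\le\|\theta'\|_\infty=O(n\kappa)$. This bounds $u$ and therefore $X$.

It follows that $Q^\circ$ and $\Psi$ are bounded. Since $d((Q^\circ)^*)=d(\Psi)=0$, Lemma 1(i) gives $d(M)=O(n)$. ∎

**Lemma 4**

Suppose $\alpha>0$, and put $\tilde\Delta=\Delta+X^*X$ and $\tilde\Gamma=\Gamma+XX^*$. Then
$$M=U\operatorname{diag}(\tilde\Delta,-\tilde\Gamma)\,U^{-1},\qquad \|U^{\pm1}\|_\infty\le\kappa^{O(1)}/\alpha$$
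The spectral projection $\Pi=U\operatorname{diag}(I,0)U^{-1}$ satisfies

$$\|\Pi_{22}\|_\infty\le\tfrac12,\qquad X=(I-\Pi_{22})^{-1}\Pi_{21} \tag{8}$$

*Proof.* Let $Y=\int_0^\infty e^{-s\tilde\Delta}X^*e^{-s\tilde\Gamma}\,ds$. Then $\tilde\Delta Y+Y\tilde\Gamma=X^*$ and $\|Y\|_\infty\le\|X\|_\infty/(2\alpha)$. Direct multiplication, using (6), verifies the factorization with
$$U=\begin{bmatrix}I&-Y\\X&I-XY\end{bmatrix},\qquad U^{-1}=\begin{bmatrix}I-YX&Y\\-X&I\end{bmatrix}$$
Thus $\Pi_{22}=XY$ and $\Pi_{21}=(I-XY)X$.

Since $XX^*\le\tilde\Gamma$ and $X^*X\le\tilde\Delta$, any unit vectors $v,w$ satisfy
$$\int_0^\infty|X^*e^{-s\tilde\Gamma}v|^2ds\le\tfrac12,\qquad \int_0^\infty|e^{-s\tilde\Delta}X^*w|^2ds=\tfrac12w^*X\tilde\Delta^{-1}X^*w\le\tfrac12$$
The Cauchy–Schwarz inequality gives $|w^*XYv|\le1/2$. ∎

### *The order bound*

**Theorem 1**

Under assumptions (A1) and (A2), the cost (4) has an $\varepsilon$-optimal $Q^\sharp\in RH^\infty$ of McMillan degree at most

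$$r=O\big(n\log^2(\kappa/\varepsilon)\big)$$

Moreover, $\|Q^\sharp\|_\infty\le r\kappa^{O(1)}$.

*Proof.* We have $f_1(Q^\circ)\le\kappa^{O(1)}$. Raising $\alpha$ to $\varepsilon\kappa^{-O(1)}$, if necessary, therefore raises the optimal cost by at most $\varepsilon/2$, and it lowers the cost of no $Q$. So we may assume $\alpha\ge\varepsilon\kappa^{-O(1)}$.

The eigenvalues of $M$ lie in $[-b,-\alpha]\cup[\alpha,b]$ with $b=\kappa^{O(1)}$. By Lemma 4 the complement of these intervals, which is connected, belongs to the resolvent set of $M$ in $L^\infty$. Take $\rho$ from Lemma 2 with $a=\alpha$, and put $\tilde\Pi=\rho(M)$. Then
$$\|\tilde\Pi-\Pi\|_\infty\le\kappa^{O(1)}\delta/\alpha^2$$
Factor $\rho$ into first-degree rational functions. Their poles are finite and non-real, so Lemmas 1 and 3 give $d(\tilde\Pi)=O(n\deg\rho)$.

Let $\delta$ be a sufficiently high fixed power of $\varepsilon/\kappa$. Then $\|\tilde\Pi_{22}\|_\infty\le3/4$, and we may define
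$$\tilde X=(I-\tilde\Pi_{22})^{-1}\tilde\Pi_{21},\qquad Q^\sharp=P_+[T_{12}^\dagger(\tilde X-T_{11})T_{21}^\dagger]$$
The function $Q^\sharp$ has real coefficients, and Lemma 1 gives the stated bounds on its degree and norm.

By (5), $Q^\circ=T_{12}^\dagger(X-T_{11})T_{21}^\dagger$. Equation (8) and the boundedness of $P_+$ on $L^4$ give $\|Q^\sharp-Q^\circ\|_4\le\kappa^{O(1)}\delta/\alpha^2$. On the unit ball of $L^4$ about $Q^\circ$, the cost has Lipschitz constant $\kappa^{O(1)}$. The result follows. ∎

## 4. ALL OTHER EXPONENTS

Fix a rational $p>1$ with $p\ne2$. Constants in this section may depend on $p$. We work in the Wiener algebra, with norm $|F|=\sum_k\bar\sigma(F_k)$, regarded as a real Banach space. Its causal part is denoted by $\mathcal W_+$. For square invertible $W$, put
$$G=W(W^*W)^{p-1},\qquad \Xi=(W^*W)^{p-2}W^*$$
so that $G=W\Xi W$. By the Cauchy integral formula these are smooth functions of $W$ near any constant invertible matrix, with bounds depending only on its extreme singular values.

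We first construct two small systems of equations, one which multiplies signals and one which copies them. We then show that chains of these systems compute, and that any chain can be embedded in the optimality condition (3) of a single plant.

### *Two elementary cells*

A *cell* of width $w$ is specified by a positive diagonal matrix $S$ and a real unit vector $u$ of the same dimension. Set
$$\Omega=\begin{bmatrix}0&S\\S&0\end{bmatrix}\otimes I_w,\qquad L=\begin{bmatrix}0\\u\end{bmatrix}\otimes I_w,\qquad E=[\,I\ \ 0\,]\otimes I_w$$
For unknowns $X,Y,Y'\in\mathcal W_+$, put
$$W=\Omega+LXL^T,\qquad a=E+YL^T,\qquad b=E^T+LY'$$
Given a small $w\times w$ input $\Phi\in\mathcal W_+$, the cell equations are

$$P_+(L^TGL)=\Phi,\qquad P_+(a\,\Xi WL)=0,\qquad P_+(L^TW\Xi\,b)=0 \tag{9}$$

and the output is $\mathcal N(\Phi)=-P_+(a\,\Xi\,b)$.

**Lemma 5**

For small $|\Phi|$, equations (9) have a unique small solution. The following hold, with constants independent of $w$.

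(i) For the *product cell* $S=u=1$,
$$\mathcal N(\Phi)=\Phi-(1-1/p)\,P_+(\Phi\Phi^*\Phi)+O(|\Phi|^4)$$
Also $X=\Phi/p+O(|\Phi|^2)$ and $EGE^T=(1-1/p)\Phi^*+O(|\Phi|^2)$.

(ii) There is a rational $s\in(0,1)$ such that, for the *copy cell* $S=\operatorname{diag}(1,s)$, $u=(3/5,4/5)^T$,
$$\mathcal N(\Phi)=N\otimes\Phi+O(|\Phi|^2)$$
where $N$ is a non-singular rational $2\times2$ matrix.

*Proof.* Write $x_i=S_{ii}^2$ and $v=Su$. Let $[x,y]_q=(x^q-y^q)/(x-y)$, interpreted as the derivative when $x=y$. Expanding the resolvent shows that the first-order part of $(W^*W)^q$ is block off-diagonal, with upper right block $([x_i,x_j]_q\,v_iu_j)_{ij}\otimes X$. Define
$$\gamma=\sum_ju_j^2x_j^{p-1},\qquad \mu_i=v_i\sum_ju_j^2[x_i,x_j]_{p-1},\qquad \nu_i=v_ix_i^{p-2},\qquad \beta=\gamma+v^T\mu$$
Both $\beta$ and $\gamma$ are positive. Up to $O(|X|^2)$ we obtain

$$\begin{gathered}L^TGL=\beta X,\qquad L^T\Xi WL=L^TW\Xi L=\gamma I\\ E\Xi WL=\mu\otimes X,\qquad L^TW\Xi E^T=\mu^T\otimes X\\ E\Xi E^T=(v_iv_j[x_i,x_j]_{p-2})_{ij}\otimes X\end{gathered} \tag{10}$$

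Up to $O(|X|)$ we have $E\Xi L=\nu\otimes I$ and $L^T\Xi E^T=\nu^T\otimes I$. The implicit function theorem now solves (9). To first order,
$$X=\Phi/\beta,\qquad Y=-\mu\otimes X/\gamma,\qquad Y'=-\mu^T\otimes X/\gamma$$
Thus $\mathcal N(\Phi)=N\otimes\Phi+O(|\Phi|^2)$, where

$$\beta N_{ij}=(\mu_i\nu_j+\nu_i\mu_j)/\gamma-v_iv_j[x_i,x_j]_{p-2} \tag{11}$$

For (ii), let $x=s^2\to0$ and consider the symmetric matrix $\tilde N_{ij}=\beta N_{ij}/(v_iv_j)$. Equation (11) gives
$$\tilde N_{11}\to p+2u_2^2/u_1^2,\qquad \tilde N_{12}=O(1+x^{p-2}),\qquad \tilde N_{22}=-(p-2+o(1))\,x^{p-3}$$
If $p>2$, the diagonal entries have opposite signs, so the determinant is negative. If $1<p<2$, then $\tilde N_{12}^2=o(x^{p-3})$, so the determinant is positive. Choose a small power of $1/2$ for $s$, such that $s^p$ is rational.

For (i), write $a=L^TW+UL^T$ and $b=WL+LV$, where $U=Y-X$ and $V=Y'-X$. Equations (9) give
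$$P_+(U\,L^T\Xi WL)=P_+(L^TW\Xi L\,V)=-\Phi$$
Hence $U$ and $V$ both equal $-\Phi+O(|\Phi|^2)$. Since $a\Xi b=a\Xi WL+L^TW\Xi LV+UL^T\Xi LV$, we have exactly
$$\mathcal N(\Phi)=\Phi-P_+(U\,L^T\Xi L\,V)$$
The same expansion of $(W^*W)^q$ shows that $L^T\Xi L$ and $EGE^T$ both equal $(p-1)X^*+O(|X|^2)$. Here $\beta=p$, so (i) follows. ∎

When $p=2$, the matrix (11) has rank one for every $S$ and $u$. This is the only point at which the construction fails for the quartic cost.

### *Computing with cells*

A *program* is a list of polynomials beginning with $1$ and $z$. Each later entry is the sum or difference of two earlier entries, or has the form $P_+(y_a\bar y_by_c)$ for earlier entries $y_a,y_b,y_c$. We call it *short* if its length is poly and all its entries have norm at most $2^{\rm poly}$.

**Lemma 6**

From a closed quantified Boolean formula one can construct, in polynomial time, a short program whose last entry $y$ has $y(0)=1$ if the formula is true and $y(0)=0$ otherwise.

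*Proof.* Take the formula in prenex form, with $k\ge1$ variables, and express it using $\wedge$, $\neg$ and $\forall$. Put $B=2^k$, and identify assignments with integers $0\le a<B$. The table of a Boolean function $F$ at pitch $M$ is
$$F_M=\sum_aF(a)z^{aM}$$
Repeated squaring supplies every monomial whose exponent has polynomial length. The constant function has the table $1_M=\prod_{j<k}(1+z^{2^jM})$. The table of a variable is obtained by deleting the $1$ in one factor. Negation is $1_M-F_M$, and truncation is $y\bmod z^M=y-z^MP_+(y\bar z^M)$.

If $1\le M'\le M/B$, then

$$(F\wedge F')_{M'}=P_+\big(F_M\,\overline{F'_{M-M'}}\big)\bmod z^M \tag{12}$$

Indeed, the exponent $(a-b)M+bM'$ lies in $[0,M)$ exactly when $a=b$. With $F'=1$, formula (12) lowers a pitch. Given two tables at pitches at least $M$, lower them to pitches $M/B$ and $M/B-M/B^2$. Then (12) gives their conjunction at pitch $M/B^2$. An initial pitch $B^{\rm poly}$ therefore suffices.

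To quantify the $j$th variable, conjoin $F_M$ with $P_+(F_M\bar z^{2^jM})$, which is the table of $a\mapsto F(a+2^j)$, padded with zeros. Inductively, each table is correct at those $a$ whose already quantified digits are zero. The final constant coefficient is thus the truth value. All entries have norm at most $B^2$. ∎

A *chain* is a sequence of product and copy cells, numbered $1,\dots,\ell$. Its first input $\Phi_1$ is a rational multiple of $\operatorname{diag}(1,z)$, and

$$\Phi_{h+1}=e_h\,\mathcal N_h(\Phi_h)\,e_h' \tag{13}$$

for constant rational matrices $e_h,e_h'$. We require all $|\Phi_h|$ to be below a sufficiently small constant.

**Lemma 7**

Given a short program with last entry $y$, and a tolerance $\xi=2^{-\rm poly}$, one can construct a chain in polynomial time with the following property. Its last cell is a product cell of width one, and $|\Phi_\ell/\eta-y|\le\xi$. Here $\eta$ may be any sufficiently small number of the form $2^{-\rm poly}$.

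*Proof.* We simulate two operations on matrices $Z\in\mathcal W_+$ of norm at most $2^{\rm poly}$. The bounds below do not depend on $\eta$ except as shown.

First, feed $\eta^3Z$ to a copy cell and multiply the output by $\eta^{-3}N^{-1}\otimes I$. The result is $Z\oplus Z$ with error $2^{\rm poly}\eta^3$. Logarithmically many such cells produce polynomially many copies. A constant gain on each side then realizes any constant linear map $Z\mapsto\sum_ie_iZe_i'$ of polynomial size, with error $2^{\rm poly}\eta^3$.

Second, use this to form $\eta(Z\oplus2Z)$ with error $2^{\rm poly}\eta^4$, and feed it to a product cell. Twice the first diagonal block of the output, minus the second, is
$$6(1-1/p)\,\eta^3P_+(ZZ^*Z)$$
with error $2^{\rm poly}\eta^4$. This realizes $Z\mapsto P_+(ZZ^*Z)$ with error $2^{\rm poly}\eta$.

Store the entries of the program on the diagonal of a matrix. For
$$Z=\begin{bmatrix}y_b&y_c\\y_a&0\end{bmatrix}$$
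the lower right entry of $ZZ^*Z$ is $y_a\bar y_by_c$. Old entries are carried along in parallel blocks as $P_+(y_a\cdot1\cdot1)$. Each instruction is thus a composition of at most three of the above operations. The exact operations have Lipschitz constants $2^{\rm poly}$ on the relevant balls, so the total error is $2^{\rm poly}\eta$. ∎

### *Embedding a chain in one plant*

Given such a chain, define a block tridiagonal matrix $\hat A$, with indices $0,\dots,\ell$, by
$$\hat A_{00}=I_2,\qquad \hat A_{10}=-L_1\Phi_1,\qquad \hat A_{01}=L_1^T$$
and, for $h\ge1$,
$$\hat A_{hh}=\Omega_h,\qquad \hat A_{h+1,h}=L_{h+1}e_hE_h,\qquad \hat A_{h,h+1}=E_h^Te_h'L_{h+1}^T$$
For small $t>0$, put $w_{ij}=i+j+(2p-2)|i-j|$ and

$$T_{11}=(t^{w_{ij}}\hat A_{ij}),\qquad T_{12}=T_{21}^T=\begin{bmatrix}0\\ \operatorname{diag}(L_1,\dots,L_\ell)\end{bmatrix} \tag{14}$$

Here $T_{11}$ has McMillan degree one and $T_{12}$ is a constant isometry. We take $T_{22}=0$, so that $Q$ is the controller itself. No structure is imposed on $Q$. Write $Q_{ij}=t^{w_{ij}}\hat Q_{ij}$ and $W_{ij}=t^{w_{ij}}\hat W_{ij}$. From the solutions of (9), define
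$$\hat Q^0_{hh}=X_h,\qquad \hat Q^0_{h+1,h}=e_hY_h,\qquad \hat Q^0_{h,h+1}=Y_h'e_h'$$
with all other blocks zero.

**Lemma 8**

Let $c=\min(2,2p-2)$, and let $t=2^{-\rm poly}$ be sufficiently small. On a ball of small constant radius about $\hat Q^0$,

$$t^{-(2p-1)(i+j)}G(W)_{ij}=\sum_{h\le\min(i,j)}\hat W_{ih}\,\Xi(\hat W_{hh})\,\hat W_{hj}+O(2^{\rm poly}t^c) \tag{15}$$

The factor $2^{\rm poly}$ does not depend on $t$, and the same error bound holds for the first derivative with respect to $\hat Q$. Moreover, given $\xi'=2^{-\rm poly}$, one can choose $t$ so that the minimizer of $f_p$ for (14) satisfies $|\hat Q^\circ-\hat Q^0|\le\xi'$.

*Proof.* Let $H$ be the Hermitian dilation of $W$, arranged in blocks
$$H_{ij}=\begin{bmatrix}0&W_{ij}\\W_{ji}^*&0\end{bmatrix}=t^{w_{ij}}\hat H_{ij}$$
Let $g$ be the odd function equal to $\zeta^{2p-1}$ in the right half-plane. Then $G(W)_{ij}$ is the upper right block of $g(H)_{ij}$.

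Let $\mathcal C$ consist of the two circles with diameters $\pm[s/2,2]$. On $t^{2h}\mathcal C$, the resolvent $(\zeta-H_{ii})^{-1}$ has Wiener norm $O(t^{-2\min(i,h)})$. For $i\ne h$ it is analytic inside that contour. Expand $(\zeta-H)^{-1}$ in powers of the off-diagonal part of $H$, and insert the series in
$$g(H)=\sum_{h=0}^\ell\frac1{2\pi\mathrm j}\oint_{t^{2h}\mathcal C}g(\zeta)(\zeta-H)^{-1}d\zeta$$
The terms in block $(i,j)$ correspond to walks $i=i_0,i_1,\dots,i_m=j$ whose consecutive indices are distinct. Let $V=\sum_a|i_a-i_{a-1}|\ge m$. After the normalization in (15), a term on the $h$th contour is bounded by $(2^{\rm poly})^{m+1}t^{e}$, where
$$e=2\sum_{a=0}^m(i_a-h)_++(2p-2)V-2p(i+j-2h)$$
Since $e\ge(2p-2)m-4p\ell$, the series converges. It also converges when the off-diagonal part is multiplied by any number in $[0,1]$. Thus no eigenvalue crosses a contour, which justifies the formula for $g(H)$.

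A walk which does not visit $h$ integrates to zero. For a walk which does, we have
$$e=2\sum_{0<a<m}(i_a-h)_++(2p-2)\big(V-|i-h|-|j-h|\big)+(4p-2)\big[(h-i)_++(h-j)_+\big]$$
All three terms are non-negative. They vanish together only if $h\le\min(i,j)$ and the walk is $i,h,j$, with consecutive repetitions merged. Every other such walk has $e\ge c\max(1,m-2\ell)$, so these walks contribute $O(2^{\rm poly}t^c)$ in total.

In the leading walks, replace each resolvent with index greater than $h$ by $\zeta^{-1}$, at relative cost $O(t^2)$. The normalized integral becomes $\hat H_{ih}\,g(\hat H_{hh})\hat H_{hh}^{-2}\,\hat H_{hj}$. Its upper right block is $\hat W_{ih}\Xi(\hat W_{hh})\hat W_{hj}$. This proves (15). Termwise differentiation gives the bound on the derivative.

Condition (3) is equivalent to $\mathcal F_t(\hat Q)=0$, where
$$\mathcal F_t(\hat Q)_{ij}=t^{-(2p-1)(i+j)}P_+[L_i^TG(W)_{ij}L_j],\qquad 1\le i,j\le\ell$$
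Define $\mathcal F_0$ in the same way from the sum in (15). At $\hat Q^0$ the matrix $\hat W$ is block tridiagonal, with $\hat W_{h+1,h}=L_{h+1}e_ha_h$ and $\hat W_{h,h+1}=b_he_h'L_{h+1}^T$. The diagonal equations of $\mathcal F_0=0$ hold by (9), (13) and the choice of $\hat A_{10}$. The adjacent equations hold by the last two equations in (9). In the remaining equations every summand is zero. Thus $\mathcal F_0(\hat Q^0)=0$.

Order the $\ell^2$ unknown blocks by $\min(i,j)$, putting the diagonal block first in each group. The derivative $\mathcal D$ of $\mathcal F_0$ at $\hat Q^0$ is then block triangular. By (10), each diagonal operator is a small perturbation of $\beta$ or $\gamma$ times the identity. Hence $\|\mathcal D^{-1}\|\le2^{\rm poly}$. The second derivative of $\mathcal F_0$ is also bounded by $2^{\rm poly}$.

Choose first a radius $2^{-\rm poly}\le\xi'$ and then $t$, both sufficiently small. The map $\hat Q\mapsto\hat Q-\mathcal D^{-1}\mathcal F_t(\hat Q)$ is then a contraction of the ball of that radius about $\hat Q^0$ into itself. Its fixed point satisfies (3) and is therefore the global minimizer. ∎

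**Theorem 2**

Fix a rational $p>1$ with $p\ne2$. Consider Problem $P_p$ for plants in which $T_{11}$ has McMillan degree one and $T_{12}=T_{21}^T$ is a constant isometry.

(i) Computing $m_p$ to within $\varepsilon$ is PSPACE-hard under polynomial-time reductions making two queries. Computing, to within $\varepsilon$, the feedthrough matrix $Q(0)$ of some $\varepsilon$-optimal controller is also PSPACE-hard.

(ii) For every $k\ge1$ there are such a plant and a tolerance $\varepsilon$, of total length polynomial in $k$, for which every $\varepsilon$-optimal controller has order at least $2^k$.

*Proof.* Apply Lemmas 7 and 8 to a short program with last entry $y$. Take $t$ to be a power of $1/2$ with $t^p$ rational, so that (14) has rational data of polynomial length.

McCarthy's inequality$^{21}$ states that, for $q\ge2$,
$$\|(F+F')/2\|_q^q+\|(F-F')/2\|_q^q\le(\|F\|_q^q+\|F'\|_q^q)/2$$
Applied to $W(Q)$ and $W(Q^\circ)$ with $q=2p$, it shows that every $\varepsilon$-optimal $Q$ satisfies $\|Q-Q^\circ\|_{2p}\le2\varepsilon^{1/(2p)}$. Let $\xi''=2^{-\rm poly}$ be prescribed. By Lemmas 5(i), 7 and 8, we can choose $\eta$, $t$ and $\varepsilon$ in turn so that every such $Q$ satisfies

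$$\|\,p\eta^{-1}t^{-2\ell}Q_{\ell\ell}-y\,\|_2\le\xi'' \tag{16}$$

For (ii), take $y=z^{2^k}$, obtained by $k$ squarings, and $\xi''=2^{-k-1}$. The leading $2^k\times2^k$ Hankel matrix of $y$ is a permutation matrix. The error in (16) changes it by at most $2^{k/2}\xi''<1$ in Frobenius norm. Thus $d(Q)\ge d(Q_{\ell\ell})\ge2^k$.

For (i), take the program of Lemma 6 and $\xi''=1/4$. By (16), $Q(0)$ determines the truth of the formula, which is a PSPACE-complete problem.$^{22}$

To treat the optimal cost, add a small real $\lambda$ to the upper left entry of block $(\ell,\ell)$ of $T_{11}$. Let $m_p(\lambda)$ be the new optimal cost, and let $g_0$ be the mean of the same entry of $G(W(Q^\circ))$. Then
$$0\le m_p(\lambda)-m_p(0)-2p\lambda g_0\le2^{\rm poly}\lambda^2$$
The lower bound follows from convexity and (3). The upper bound follows by retaining $Q^\circ$, since the Hessian of $\operatorname{tr}(W^*W)^p$ is $O(\bar\sigma(W)^{2p-2})$. Two evaluations of the optimal cost therefore give $g_0$ to accuracy $2^{-\rm poly}$.

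Since $E_\ell L_\ell=0$, only the term $h=\ell$ of the sum in (15) contributes to this entry. By Lemma 5(i), the parameters can be chosen so that
$$\left|\frac{g_0}{(1-1/p)\,\eta\,t^{(4p-2)\ell}}-y(0)\right|\le\frac14$$
This again decides the formula. ∎

## 5. COMPUTATIONAL ASPECTS AND AN EXAMPLE

We return to the cost (4). Theorem 1 does not locate the poles of $Q^\sharp$, and we now show how to find an adequate set of poles.

Complex coefficients are allowed during the computation. Averaging the final $Q(z)$ with $\overline{Q(\bar z)}$ restores real coefficients without raising the cost. We write $\lesssim$ and $\asymp$ for inequality and equality up to absolute constants.

Let $\operatorname{gap}(Q)=J(Q)-J(Q^\circ)$, and let $\sigma$ be a sufficiently high fixed power of $\varepsilon/\kappa$. Fix $Q^\sharp$ from Theorem 1 with $\operatorname{gap}(Q^\sharp)\le\sigma$ and degree bound $r\ge2$. The algorithm uses $r$ but not $Q^\sharp$.

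### *A measure of distance*

For $Q,Q'\in L^4$, not necessarily causal, put $W=W(Q)$, $H=W(Q')-W(Q)$ and
$$D(Q,Q')=\|W^*H\|_2^2+\|HW^*\|_2^2+\alpha\|H\|_2^2+\|H\|_4^4$$
Let $D_I$ denote the same integral restricted to an arc $I$.

**Lemma 9**

(i) $J(Q')-J(Q)-J'(Q)(Q'-Q)\asymp D(Q,Q')$. In particular, $\operatorname{gap}(Q)\asymp D(Q^\circ,Q)$ for $Q\in H^4$.

(ii) $D(Q',Q)\lesssim D(Q,Q')$ and $D(Q,Q'')\lesssim D(Q,Q')+D(Q',Q'')$.

(iii) If $\varphi$ is scalar and $|\varphi|\le a$, then $D(Q,Q+\varphi(Q'-Q))\le\max(a^2,a^4)D(Q,Q')$.

*Proof.* The coefficient of $s^2$ in $\|W+sH\|_4^4$ is
$$\|W^*H+H^*W\|_2^2+2\|HW^*\|_2^2=\|WH^*+HW^*\|_2^2+2\|W^*H\|_2^2$$
It is therefore comparable with $\|W^*H\|_2^2+\|HW^*\|_2^2$. Insert this in Taylor's formula and use $\int_0^1(1-s)\|F+sF'\|_2^2\,ds\asymp\|F\|_2^2+\|F'\|_2^2$. This proves (i).

Replacing $W$ by $W+H_1$ changes $\|W^*H\|_2$ and $\|HW^*\|_2$ by at most $\|H_1\|_4\|H\|_4$, which gives (ii). Part (iii) is immediate. ∎

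### *Refinement*

For a finite Blaschke product $\Theta$, let $\mathcal V(\Theta)$ be the space of matrices $F\in H^2$ such that $\bar\Theta F$ contains no positive powers of $z$. Equivalently, each entry of $F$ is rational with poles among those of $\Theta$, counting multiplicity and including infinity.

**Lemma 10**

For every non-constant $\Theta$ there is a polynomial $\chi$ of degree at most $r^3$ such that $\chi(0)=1$, $|\chi|\le e^2$ on the unit disc and $\chi(\Theta)Q^\sharp\in\mathcal V(\Theta^{r^3+r})$.

*Proof.* We use an elementary substitute for Halász's extremal polynomials. Put $a=1-1/r$ and
$$h(\zeta)=(1-\zeta)\frac{1-(a\zeta)^{r^2}}{1-a\zeta}$$
This polynomial has degree $r^2$, with $h(0)=1$ and $h(1)=0$. On the disc,
$$|h|\le\frac{2}{1+a}(1+e^{-r})\le(1+1/r)^2$$
List with multiplicity the poles $z_i$ of $Q^\sharp$ which are not poles of $\Theta$. There are at most $r$ of them, and $|\Theta(z_i)|>1$. With $\chi(\zeta)=\prod_ih(\zeta/\Theta(z_i))$, the factor $\chi(\Theta)$ cancels them all. ∎

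**Lemma 11**

Suppose $\Theta(0)=0$ and $T_{ij}\in\mathcal V(\Theta)$. Put $\Lambda=14r^3$.

(i) If $\Theta Y\in\mathcal V(\Theta^2)$, then some $Q'\in\mathcal V(\Theta^\Lambda)$ has $\operatorname{gap}(Q')\lesssim D(Y,Q^\sharp)+\sigma$.

(ii) If $Q\in\mathcal V(\Theta)$ and $\operatorname{gap}(Q)\ge2\sigma$, then some $Q'\in\mathcal V(\Theta^\Lambda)$ has $\operatorname{gap}(Q')\le(1-c)\operatorname{gap}(Q)$, where $c>0$ is absolute.

*Proof.* For (i), take $\varphi=\chi(\Theta)$ and $Q'=(1-\varphi)Y+\varphi Q^\sharp$. Since $1-\varphi$ is divisible by $\Theta$, we have $Q'\in\mathcal V(\Theta^\Lambda)$. The bound follows from Lemma 9.

For (ii), apply Lemma 10 to $\Theta^7$ and put $\varphi=\chi(\Theta^7)$. Let $Q'=Q+s\varphi(Q^\sharp-Q)$, which belongs to $\mathcal V(\Theta^\Lambda)$. Since $W(Q)\in\mathcal V(\Theta^3)$, the gradient
$$4T_{12}^*(WW^*W+2\alpha W)T_{21}^*$$
is $\Theta^6$ times a function with no positive powers. Thus $J'(Q)$ vanishes on $\Theta^7H^\infty$. As $\varphi-1$ is divisible by $\Theta^7$, convexity gives
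$$J'(Q)[\varphi(Q^\sharp-Q)]=J'(Q)(Q^\sharp-Q)\le-\operatorname{gap}(Q)/2$$
Also $D(Q,Q^\sharp)\lesssim\operatorname{gap}(Q)$. Lemma 9 now gives $\operatorname{gap}(Q')\le(1-s/2+O(s^2))\operatorname{gap}(Q)$. Take $s$ to be a small constant. ∎

### *Coarsening*

Repeated refinement would make the degree grow exponentially. The next lemma resets the degree at the price of a constant factor in the gap.

We use the ellipsoid method in the following form.$^{23}$ A convex function which can be evaluated to any accuracy in polynomial time can be minimized, to within $2^{-\rm poly}$, over a ball of radius $2^{\rm poly}$ in polynomial time. Our objective functions are integrals of explicit rational functions over arcs, and can be evaluated by partial fractions.

**Lemma 12**

Given a stable rational $Q$ and a number $g$ with $\operatorname{gap}(Q)\le g$ and $\varepsilon\le g\le\kappa^{O(1)}$, one can compute in polynomial time a Blaschke product $\Theta$ with the following properties. It satisfies the hypotheses of Lemma 11, and some $Y$ with $\Theta Y\in\mathcal V(\Theta^2)$ has $D(Y,Q^\sharp)\lesssim g$. The degree and bit length of $\Theta$ have a polynomial bound independent of $Q$.

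*Proof.* The proof has three steps.

*Step 1: a good partition exists.* Divide the circle into $2^N$ equal elementary arcs, where $N$ is a sufficiently large polynomial. Start from sixteen equal arcs. Bisect an arc $I$ whenever it is not elementary and lies within distance $4|I|$ of a pole of $Q^\sharp$. Only $O(r)$ arcs are bisected in each generation, so the result has at most $r_1=O(rN)$ pieces.

Suppose a piece $I$ is at distance at least $4|I|$ from the poles. On the disc of radius $|I|$ about its midpoint, $Q^\sharp$ is bounded by $2^{O(r)}\|Q^\sharp\|_\infty$. To see this, divide $Q^\sharp$ by the Blaschke product with the same poles and use the maximum principle outside the circle. Each Blaschke factor is bounded on the small disc by an absolute constant.

Taylor polynomials of some degree $d_0={\rm poly}$ therefore approximate $Q^\sharp$ on these pieces. On the $O(r)$ remaining elementary arcs, use zero. We obtain a piecewise polynomial $Y^\sharp$ with $\|Y^\sharp-Q^\sharp\|_4\le\sigma$. Hence $D(Q,Y^\sharp)\lesssim g$.

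*Step 2: a good partition can be found.* Put $\tau=g/r_1$. Let $e(I)$ be the minimum of $D_I(Q,F)$ over matrix polynomials $F$ of degree at most $d_0$. This is a convex problem. A polynomial of this degree with $L^4$ norm $\kappa^{O(1)}$ on an elementary arc has coefficients at most $2^{\rm poly}$, by Lagrange interpolation. So $e(I)$ can be computed to within $\tau/2$.

Proceed round the circle. Bisection on the right endpoint finds a possibly empty union $I$ of consecutive elementary arcs with $e(I)\le2\tau$, such that one of two things holds. Either $I$ completes the circle, or the arc $I^+$ formed by adding the next elementary arc has $e(I^+)>\tau$. Make $I$ and this elementary arc two pieces, and continue after $I^+$.

The arcs $I^+$ are disjoint. Each has a breakpoint of $Y^\sharp$ in its interior or satisfies $D_{I^+}(Q,Y^\sharp)>\tau$. Hence there are $O(r_1)$ of them. Define $Y_0$ to be the minimizing polynomial on each $I$, and $Y^\sharp$ on each added elementary arc. Then $D(Q,Y_0)\lesssim g$.

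*Step 3: the partition determines the poles.* The indicator function of an arc is the unit step function of a real trigonometric polynomial $l$ of degree one. Scale $l$ to have unit amplitude, so that $|l|<a$ only on a set of measure $O(\sqrt a)$. Round its coefficients to rationals, and replace the indicator by $\rho(l)$, with $\rho$ from Lemma 2 and $a,\delta=2^{-\rm poly}$.

The polynomial pieces of $Y_0$ are bounded by $2^{\rm poly}$ on the whole circle. Thus we obtain a rational $Y$ of polynomial degree with $\|Y-Y_0\|_4\le\sigma$, whose possible poles depend only on the partition. The finite poles are algebraic numbers of polynomial size and do not lie on the circle. They are therefore at distance at least $2^{-\rm poly}$ from it. They may be rounded to complex rationals of polynomial length while changing $Y$ by at most $\sigma$.

Let $\Theta$ vanish, with multiplicity, at the origin, at the interior poles of $Y$, and at the reflections of the exterior poles of $Y$ and the $T_{ij}$. Lemma 9(ii) gives $D(Y,Q^\sharp)\lesssim g$. ∎

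The computation is organized as follows, where $\nu$ is a sufficiently large absolute constant.

(I) Set $Q=0$, and let $g=\kappa^{O(1)}$ be an upper bound for $J(0)$.

(II) Compute $\Theta$ from $Q$ and $g$ by Lemma 12.

(III) Minimize $J$ over $\mathcal V(\Theta^{\Lambda^\nu})$ to within $g/4$, and call the result $Q$.

(IV) Replace $g$ by $g/2$. Stop if $g\le\varepsilon$, and otherwise return to step (II).

**Theorem 3**

Under assumptions (A1) and (A2), this procedure computes an $\varepsilon$-optimal $Q\in RH^\infty$ for the cost (4), and the optimal cost to within $\varepsilon$, in time polynomial in the binary length of the plant data, $\alpha$, $\kappa$ and $\varepsilon$.

*Proof.* Suppose $\operatorname{gap}(Q)\le g$ at step (II). Apply Lemma 11(i) once and Lemma 11(ii) at most $\nu-1$ times. The space in step (III) then contains an element with gap at most $\max(g/4,2\sigma)=g/4$. So the inequality $\operatorname{gap}(Q)\le g$ holds again after step (IV).

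There are $O(\log(\kappa/\varepsilon))$ rounds. In step (III) the variables are the numerator coefficients over a known denominator. Their number is poly, and on the relevant sublevel set they are bounded by $2^{\rm poly}$. By Lemma 12 these bounds, and hence the bit length of $Q$, do not grow from round to round. Each round therefore takes polynomial time. To obtain the optimal cost, run the procedure with tolerance $\varepsilon/2$ and evaluate $J(Q)$. ∎

### *Example: an irrational optimum*

Take $T_{11}=1+z/2$, $T_{12}=z^2$, $T_{21}=1$ and $\alpha=0$. This is an instance of the classical scalar problem.$^5$ The function $W=(1+z)^{1/2}$ has the form $T_{11}+z^2Q$ with $Q\in H^\infty$, and
$$T_{12}^*\,W|W|^2=\bar z\,(1+\bar z)^{3/2}$$
contains only negative powers. By (3), $W$ is optimal, and $m_2=\int|1+z|^2=2$. The optimum is unique and is not rational. Since a limit in $H^4$ of functions of bounded degree is rational, the order in Theorem 1 must grow as $\varepsilon\to0$, even for a fixed plant.

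### *Remarks*

(i) The polynomial in Theorem 3 has high degree, and we make no claim of practical efficiency. The computed controller has polynomial order, which may exceed the bound in Theorem 1.

(ii) Theorem 2 concerns exponentially small tolerances and growing numbers of inputs and outputs. It does not exclude algorithms polynomial in $1/\varepsilon$.

(iii) The theorems concern the trace cost (2). We make no corresponding claim for the multivariable cost of Reference 3, which retains only the largest eigenvalue.

## 6. CONCLUSIONS

We have classified the smooth costs (2) between LQG and $H^\infty$ design, for rational exponents and unstructured discrete-time output feedback under the standard rank assumptions. The $H^4$ cost has a hidden Riccati structure. It admits near-optimal controllers of order $O(n\log^2(\kappa/\varepsilon))$ and polynomial-time synthesis. The same holds for steady-state mean–variance LQG design over linear time-invariant controllers.

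For every other rational exponent, high-accuracy synthesis is PSPACE-hard and can require controllers of superpolynomial order, although the problem is smooth, convex and unconstrained. Unless P = PSPACE, $H^4$ is therefore the only one of these norms strictly between $H^2$ and $H^\infty$ which can be optimized in time polynomial in the size of the data and the number of digits required.
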